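# Lower Bounds for the Multiple Depot, Multiple Travelling Salesman Problem in the Euclidean Plane with No Idle Vehicles

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Rathinam and Sengupta gave a Held–Karp type lower bound for routing $k$ vehicles from $k$ depots to $k$ unassigned terminals through $n$ destinations, where every vehicle must visit a destination. This paper shows that closing the gap left by their bound is expensive even for Euclidean distances in the plane, when $k$ is unrestricted. Let $N=n+2k$. There are planar instances on which any LP-relaxation that is exact for all sufficiently small displacements of the terminals has $2^{\Omega(N/\log^2N)}$ inequalities, even with auxiliary variables. This needs no complexity assumption. Also, 3-SAT with $m$ clauses reduces to deciding whether their bound is attained on a planar instance with only $O(m\log m)$ points. In contrast, if vehicles may be idle, then $N^{O(\sqrt N)}$ inequalities and $N^{O(\sqrt N)}$ operations suffice for every planar instance in general position.**

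## I. Introduction

Suppose that a team of Unmanned Aerial Vehicles must inspect a set of destinations. The vehicles leave from given depots and must end at given terminals, one at each, in any assignment. Every vehicle must inspect at least one destination, and the total distance is to be minimized. For this problem Rathinam and Sengupta [1] gave a 2-approximation algorithm and an LP bound extending that of Held and Karp [2]. They suggested using such bounds in exact solvers. As the locations are often points on a map, two questions arise:

i. How large must an LP-relaxation be to give the exact optimum on planar instances?

ii. Can planar instances be solved about as fast as the planar Travelling Salesman Problem (TSP)?

Work related to [1] has concentrated on approximation. For one vehicle, the integrality gap of the Held–Karp bound is $3/2$ [3]. For closed tours from many depots, the subtour relaxation has gap 2 [4], and a $(1+1/\sqrt2)$-approximation is known [5].

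For exact solution, the plane helps a single vehicle greatly. An optimal tour does not cross itself, which leads to running times $n^{O(\sqrt n)}$ [6] and $2^{O(\sqrt n)}$ [7]. Correspondingly, the known reductions turn a formula with $m$ clauses into about $m^2$ points [7], [8]. To our knowledge, no better reduction was known for the problem of [1]. Exponential lower bounds on the size of formulations are known for the TSP with arbitrary costs [9], [10] and with metric or graphic costs [11]. We know of none with a nearly linear exponent for Euclidean costs in the plane.

With several vehicles, two crossing paths can normally be shortened by exchanging their ends. The model of [1] has one exception. If the first edge of one path crosses the last edge of another, the exchange leaves a vehicle with no destination. We show that this exception removes almost all the benefit of the plane.

The contributions are the following, where $N$ is the total number of points.

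- For infinitely many $N$ there is a planar instance in general position at which every locally exact LP-relaxation has $2^{\Omega(N/\log^2N)}$ inequalities (Theorem IV.2). Locally exact means exact for all sufficiently small displacements of the terminals. Size $2^{O(N)}$ always suffices.
- 3-SAT with $m$ clauses reduces to a planar instance with $O(m\log m)$ points and $O(\log m)$-bit coordinates (Theorem IV.1). Hence no exact algorithm runs in time $2^{O(N^{1-\epsilon})}$ unless 3-SAT can be solved in time $2^{O(m^{1-\epsilon/2})}$.
- For contrast, an adaptation of [6] gives size and time $N^{O(\sqrt N)}$ for planar instances in general position when idle vehicles are allowed (Theorem III.1).

Both lower bounds use $k=\Theta(N)$ vehicles. A refutation of the Exponential Time Hypothesis has been announced (see the account in [12]), and none of our statements assumes that hypothesis.

Our main work is the geometric construction in Section IV. It borrows flows with equality constraints from Sahni [13], bit-by-bit routing from butterfly networks [14], and the use of empty disks as dual variables from Jünger and Pulleyblank [15]. Theorem IV.2 combines the construction with a theorem of Göös, Jain and Watson [16].

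## II. Formulation of the Problem

An instance has a set $V$ of $n$ destinations, a set $S$ of $k$ depots and a set $F$ of $k$ terminals. Each is a point in the plane, and $N=n+2k$. The edge $pq$ costs $|p-q|$. Points may coincide unless the instance is said to be in *general position*, which means that no three are collinear.

*Problem II.1 (**MVMDP** [1]):* Given $k\le n$, find $k$ vertex-disjoint paths of minimum total cost $C_{opt}$ such that

i. each path runs from a depot to a terminal;

ii. each destination lies on a path;

iii. each path contains at least one destination.

*Problem II.2 (idle vehicles allowed):* The same problem without condition iii.

The two problems coincide for $k=1$. We direct each path from its depot to its terminal, and call its directed edges arcs.

Let $G$ be the graph of all $S$–$V$, $V$–$V$ and $V$–$F$ edges. The bound $C_{lp}$ of [1] is the minimum cost of a vector $\mathbf x$ on these edges such that

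i. $\mathbf x$ has degree 2 on $V$ and degree 1 on $S\cup F$;

ii. $\mathbf x$ lies in the spanning tree polytopes of both contracted graphs $G/S$ and $G/F$.

By matroid intersection, condition ii makes $\mathbf x$ a convex combination of spanning forests in which each tree has exactly one depot and one terminal [1, Theorem II.1].

*Definition II.1:* An *LP-relaxation* is a system of linear equations and inequalities in $\mathbf x$ and auxiliary variables, which the incidence vector of every solution can be extended to satisfy. Its *size* is the number of inequalities. It is *locally exact* at an instance if, for some $\epsilon>0$, its minimum cost equals the true optimum on every instance obtained by moving each terminal by at most $\epsilon$.

The system may be tailored to the given instance in any way. Only the objective changes when the terminals move. The relaxation of [1] has polynomial size in this sense, by Martin's formulation of spanning trees [17]. Dynamic programming over subsets expresses Problem II.1 as a shortest path problem in an acyclic graph with $2^{O(N)}$ arcs. This gives an exact relaxation of that size.

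## III. Upper Bounds

The two results of this section use standard methods. They show which feature of Problem II.1 causes the lower bounds, and how close to tight those bounds are.

*Theorem III.1:* Every planar instance of Problem II.2 in general position can be solved with $N^{O(\sqrt N)}$ operations on real numbers. It also has a locally exact LP-relaxation of size $N^{O(\sqrt N)}$.

*Proof:* Suppose that arcs $p\to p'$ and $q\to q'$ cross. If they lie on different paths, replace them by $p\to q'$ and $q\to p'$. If they lie on one path, in this order, replace them by $p\to q$ and $p'\to q'$ and reverse the part between. Either move gives a strictly shorter solution. So finitely many moves make any solution crossing-free.

A *subproblem* consists of a set $P$ of points, a required in-degree and out-degree in $\{0,1\}$ for each point, and labels in $\{1,\dots,N\}$ for some points. A solution is a set of arcs on $P$ with these degrees, such that the labelling extends to one that increases along every arc. The labels serve to exclude cycles, so Problem II.2 is a subproblem with no labels given.

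For each subproblem we construct a family of solutions containing all the crossing-free ones. If $|P|$ is below a suitable constant, we take all solutions.

Otherwise, add three points in general position whose triangle encloses $P$. Any crossing-free solution extends to a triangulation of the enlarged set. By Miller's theorem [18], a triangulation with $j$ vertices has a simple cycle of length $O(\sqrt j)$ with at most $2j/3$ vertices strictly on either side. We try all polygons with this length and balance. For each, we try all labels on its vertices consistent with those given, and all ways of dividing their required degrees between the two sides.

Each choice defines two subproblems, on the closed inside and on the closed outside. The union of solutions to the two is a solution, since the labels agree on the polygon. Our family consists of all unions of members of the two recursively constructed families, over all choices. By induction it contains every crossing-free solution.

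The size of the recursion tree satisfies
$$T(j)\le N^{O(\sqrt j)}\,T\big(2j/3+O(\sqrt j)\big),$$
so it is $N^{O(\sqrt N)}$. Keeping one cheapest member of each family gives the algorithm.

Let $\Pi$ be the convex hull of the incidence vectors in the final family. It is built along the recursion tree by Minkowski sums and convex hulls of unions. Hence it has a formulation of size $N^{O(\sqrt N)}$ [19]. Add to $\Pi$ the cone generated by the $O(N^4)$ vectors "two crossing edges minus their two replacements". The result contains every solution. Small displacements do not change which segments cross, so all generators keep a nonnegative cost. The minimum is therefore attained at a solution in $\Pi$. ■

Once the set of first destinations is chosen, Problem II.1 splits into an assignment problem and an instance of Problem II.2. In general position it can thus be solved with $\binom nk n^{O(\sqrt n)}$ operations. So our lower bounds need both condition iii and many vehicles.

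*Theorem III.2:* Fix $c$, and consider instances of Problem II.1 with rational coordinates of at most $c\log N$ bits. Then $C_{opt}$ can be found within $N^{-c}$ by a polynomial time reduction to 3-SAT instances with $N\log^{O(1)}N$ clauses.

*Proof:* We argue as Schnorr does [20]. A circuit receives a list of $N$ records, each holding the name, type and coordinates of a point. With a sorting network it checks that the list is a permutation of the instance. It checks that the list consists of blocks of the form depot, one or more destinations, terminal. It adds the distances between consecutive records within blocks, each rounded to $O(\log N)$ bits, and compares the sum with a threshold. The circuit has size $N\log^{O(1)}N$. Convert it to a formula and use binary search on the threshold. ■

## IV. Lower Bounds

*Theorem IV.1:* From a 3-SAT formula with $m$ clauses one can compute, in polynomial time, a planar instance of Problem II.1 with $N=O(m\log m)$ points and rational coordinates of $O(\log m)$ bits, such that:

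i. if the formula is satisfiable, then $C_{opt}=C_{lp}$;

ii. otherwise $C_{opt}\ge C_{lp}+m^{-O(1)}$.

The value $C_{lp}$ is given explicitly by equation (3).

*Theorem IV.2:* For infinitely many $N$ there is a planar instance of Problem II.1, in general position, at which every locally exact LP-relaxation has size $2^{\Omega(N/\log^2N)}$.

We first encode a formula as a flow problem on a layered graph whose edges cross freely. We then draw that graph with a constant number of points per node and edge. No points are spent on crossings.

### A. Ladders

A *ladder* of width $W$ has nodes on levels $0,1,2,\dots$. The nodes of a level have distinct integer positions in $[0,W)$. Each edge joins a *tail* on some level $i$ to a *head* on level $i+1$, and is red or blue. A blue edge keeps the position. All red edges from level $i$ change the position by the same integer $\delta_i\ne0$. Thus a node has at most one edge of each colour below it and one of each colour above it.

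Each node is a *sum node* or an *equality node*. Equality nodes have all four edges. Some sum nodes are *starts*, with no edges below, and equally many are *ends*, with no edges above.

A *flow* gives each edge the value 0 or 1. The *state* of a node is $(\alpha,\beta,\alpha',\beta')$. Here $\alpha,\beta$ are the values of the red and blue edges below, and $\alpha',\beta'$ are those of the red and blue edges above. A missing edge counts as 0, except that $\alpha=1$ at a start and $\beta'=1$ at an end. A flow is *valid* if
$$\alpha+\beta=\alpha'+\beta'\ \text{ at sum nodes},\qquad \alpha=\beta=\alpha'=\beta'\ \text{ at equality nodes}.\tag{1}$$

A *one-in-three formula* is a list of triples of variables, with repetitions allowed. An assignment satisfies it if exactly one entry of each triple is 1. Schaefer's reduction [21] turns a 3-SAT formula with $m$ clauses into one with $O(m)$ triples. The following lemma is proved in the appendix.

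*Lemma IV.1:* From a one-in-three formula with $m$ triples one can compute, in polynomial time, a ladder of width $O(m^2)$ with $O(m\log m)$ nodes, whose valid flows correspond one-to-one to the satisfying assignments. Moreover:

i. the value of each edge is a fixed variable or a fixed sum of two variables;

ii. each variable is the value of a blue edge of its own;

iii. at most three states satisfy (1) at any node.

### B. Drawing a Ladder

Let $H=40W^2$. The node at position $p$ on level $i$ becomes a *site* with centre $o=(3p,\,i(H+2))$ and three destinations
$$u=o-(0,1),\qquad v=o+(0,1),\qquad w=o+(1,0).$$
We add the following points.

i. At a sum node, a *central* depot and a *central* terminal are placed at $o$.

ii. If the node has no red edge below and is not a start, a *private* depot is placed at $u$.

iii. If it has no blue edge above and is not an end, a *private* terminal is placed at $v$.

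Between the points $v$ of one level and the points $u$ of the next lies a horizontal strip of height $H$. Its interior contains no destination of any site. Each edge of the ladder is drawn in its strip, from the point $v$ of its tail to the point $u$ of its head.

A **blue edge** becomes one terminal, midway between these two points.

For a **red edge**, translate vertically so that the two points are $(X,0)$ and $(X+D,H)$, where $D=3\delta_i$. Put
$$t=\frac DH,\qquad \omega=\frac{(2t,\,1-t^2)}{1+t^2},\qquad r=\frac H4-tX,\qquad r'=\frac H4+t\Big(X+\frac D2\Big).$$
Then $\omega$ is a unit vector and $r+r'=H(1+t^2)/2$. The edge becomes two depots $s,s'$ and one destination $\tau$, called a *relay*:
$$s=(X,r),\qquad \tau=s+r\omega,\qquad s'=\tau+r'\omega=(X+D,\,H-r').\tag{2}$$
A *relay terminal* $f_\tau$ is placed at $\tau$. All other terminals are called *ordinary*.

Suppose that the ladder has $K$ nodes, $e_r$ red edges, $e_b$ blue edges and $a$ starts. There are $K-e_r-a$ private depots and $K-e_b-a$ private terminals. The edges contribute $2e_r$ depots and $e_r+e_b$ terminals. Hence $|S|=|F|$. Also $k\le2K+e_r<3K+e_r=n$ and $N=O(K)$. Every coordinate has numerator and denominator $W^{O(1)}K^{O(1)}$.

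*Lemma IV.2:* The instance has the following properties.

i. Distinct destinations are at distance at least $\sqrt2$, with equality only for the pairs $uw$ and $vw$ of a site.

ii. The destinations nearest to a central depot or terminal are the three of its site.

iii. The site destinations nearest to the terminal of a blue edge are the two ends of that edge.

iv. For a red edge, the destinations nearest to $s$ are $(X,0)$ and $\tau$. Those nearest to $s'$ are $\tau$ and $(X+D,H)$.

v. No relay lies on a segment from an ordinary terminal to one of its nearest site destinations.

*Proof:* Both $X$ and $X+D$ lie in $[0,3W)$. Therefore $|t|<3/(40W)$, and $r$ and $r'$ differ from $H/4$ by less than 1. From (2),
$$\tau=\Big(X+\frac D2-\xi,\ \frac{2r}{1+t^2}\Big),\qquad \xi=\frac{t^2(2X+D/2)}{1+t^2}.$$
Since $0<2X+D/2<6W$, we have $0<\xi<1/2$. So the first coordinate of a relay is not an integer, and two relays of one strip are more than 2 apart. The height of a relay in its strip lies between $H/3$ and $2H/3$. Statements i and ii follow.

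The disk of radius $H/2$ about the terminal of a blue edge lies in the strip and touches its boundary only at the two ends. This gives iii. The segments in v either stay within distance 1 of a site centre, or are vertical with an integer first coordinate. This gives v.

For iv, compute
$$\langle\omega,\tau\rangle=\frac{2tX+2r}{1+t^2}=\frac{H}{2(1+t^2)}.$$
This does not depend on $X$, so all relays of the strip lie on one line with normal $\omega$. The disks of radius $r$ about $s$ and of radius $r'$ about $s'$ are tangent to that line at $\tau$. They therefore contain no other relay of the strip. As $2r,2r'<H$, both disks lie in the strip. They touch its boundary only at $(X,0)$ and $(X+D,H)$ respectively. ■

Relays may lie much closer to the terminal of a blue edge than its two ends do. The next lemma shows that this does no harm.

Let $d(s)$ be the distance from a depot $s$ to its nearest destination. Let $d(f)$ be the distance from an ordinary terminal $f$ to its nearest site destination. Define
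$$L=\sum_{s\in S}d(s)+\sum_{f\text{ ordinary}}d(f)+\sqrt2\,(n-k).\tag{3}$$
A solution is called *tight* if

(a) each depot is followed by one of its nearest destinations;

(b) each arc between destinations has length $\sqrt2$;

(c) each relay is followed by its relay terminal;

(d) each ordinary terminal is preceded by one of its nearest site destinations.

*Lemma IV.3:* For the ladders of Lemma IV.1, tight solutions cost $L$ and all other solutions cost at least $L+m^{-O(1)}$.

*Proof:* Every solution has $n-k$ arcs between destinations, so a tight one costs $L$.

Let $\rho=\sqrt2/2$ and define, for any point $z$,
$$g(z)=\min\Big\{\rho,\ \min_{f\text{ ordinary}}\big(|z-f|-d(f)+\rho\big)\Big\}.$$
This function is 1-Lipschitz and equals $\rho$ at every site destination. Define potentials $B$ for leaving a point and $A$ for entering it:
$$B(s)=d(s)-\rho,\quad B(q)=g(q),\quad A(q)=\rho,\quad A(f)=d(f)-\rho,\quad A(f_\tau)=-g(\tau).$$
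Here $s$ is a depot, $q$ a destination and $f$ an ordinary terminal.

Every permitted arc $p\to q$ satisfies
$$|p-q|-B(p)-A(q)\ge0.\tag{4}$$
For arcs from depots this is the definition of $d$. Between destinations it is Lemma IV.2.i. For arcs into ordinary terminals it is the definition of $g$, and for arcs into relay terminals it is the Lipschitz property.

If there are $j$ relays, the terms $\pm g(\tau)$ cancel and all the potentials sum to
$$\sum d(s)+\sum d(f)+\rho\big(-k+(n-j)+n-(k-j)\big)=L.$$
So the cost of a solution is $L$ plus the sum of the left sides of (4) over its arcs.

Suppose that all these terms vanish. Then (a) and (b) hold. If (c) fails, choose a violating relay $\tau$ with $g(\tau)$ as large as possible. Its terminal is entered from a destination $q\ne\tau$ with
$$g(q)-g(\tau)=|q-\tau|>0.$$
If $q$ were a relay, it would also violate (c), contrary to the choice of $\tau$. So $q$ is a site destination and $g(\tau)<g(q)=\rho$. Hence $g(\tau)=|\tau-f|-d(f)+\rho$ for some ordinary $f$, and
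$$|q-\tau|+|\tau-f|=d(f)\le|q-f|.$$
Thus $q$ is a nearest site destination of $f$, and $\tau$ lies on the segment $qf$. This contradicts Lemma IV.2.v. So (c) holds, and (d) then follows from equality in (4).

A solution that is not tight therefore has a positive term (4). Such a term is a signed sum of $O(1)$ square roots of rationals with numerators and denominators $m^{O(1)}$. Multiplying by an integer of size $m^{O(1)}$ makes it a nonzero algebraic integer of bounded degree. Its conjugates have modulus $m^{O(1)}$, and their product has modulus at least 1. So the term is at least $m^{-O(1)}$. ■

### C. Tight Solutions and Flows

Call an arc *inner* if both its ends are among the three destinations and the central points of one site.

*Lemma IV.4:* Every tight solution determines a valid flow, and every valid flow arises in this way. The flow fixes all arcs that are not inner. The inner arcs can be chosen independently at each site, from a set of choices that depends only on the node and its state.

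*Proof:* Consider a tight solution. By Lemma IV.2, the relay of a red edge is entered from exactly one of $s$ and $s'$. Give the edge value 1 if the arcs are $s\to v$ and $s'\to\tau$. Give it value 0 if they are $s\to\tau$ and $s'\to u$. Here $v$ belongs to the tail and $u$ to the head. Give a blue edge value 1 if its terminal is entered from the head, and 0 if it is entered from the tail.

Private depots and terminals are joined to the destinations on which they are placed. Together with the conventions for missing edges, this gives the following table at every site.

| Arc | Inner exactly when |
|---|---|
| into $u$ | $\alpha=1$ |
| out of $u$ | $\beta=0$ |
| into $v$ | $\alpha'=0$ |
| out of $v$ | $\beta'=1$ |

All arcs at $w$ and at the central points are inner.

At a sum node, count the inner arcs by their heads and by their tails. This gives
$$\alpha+(1-\alpha')+2=(1-\beta)+\beta'+2,$$
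which is (1).

At an equality node there are no central points, so $w$ is adjacent only to $u$ and $v$. A solution has no cycle. Hence the inner arcs are $u\to w\to v$ or $v\to w\to u$. By the table, the state is $(0,0,0,0)$ in the first case and $(1,1,1,1)$ in the second.

Conversely, take a valid flow and choose the arcs that are not inner as just described. At an equality node, use the path corresponding to its state. At a sum node, let $I\subseteq\{u,v\}$ be the points that still need an incoming arc, and let $O$ be those that still need an outgoing arc. By (1), $|I|=|O|$. Let $s_o$ and $f_o$ be the central depot and terminal.

i. If $I=O=\emptyset$, use $s_o\to w\to f_o$.

ii. If $I=\{p\}$ and $O=\{q\}$, use $s_o\to w\to p$ and $q\to f_o$.

iii. If $I=O=\{u,v\}$, use $s_o\to u\to w\to v\to f_o$.

All degrees are now correct, and no arc joins a depot to a terminal. Arcs between destinations stay within sites and form no cycle there. So the arcs form a tight solution. The same reasoning applies to any inner arcs that satisfy (a)–(d) and complete the degrees of a site without a cycle, which proves independence. ■

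*Proof of Theorem IV.1:* Convert the formula to a one-in-three formula and draw the ladder of Lemma IV.1. By Lemma IV.4, a tight solution exists exactly when the formula is satisfiable. Lemma IV.3 gives the two cases with $L$ in place of $C_{lp}$. Lemma VI.1 in the appendix shows that $C_{lp}=L$. ■

*Remark:* An algorithm with nondecreasing running time $T(N)$ that solves planar instances, or merely decides whether $C_{opt}=C_{lp}$, solves 3-SAT in time $T(O(m\log m))+m^{O(1)}$.

Now fix a sufficiently large $c$, and consider the task in Theorem III.2 for planar instances. By Theorems III.2 and IV.1, the infimum of the exponents $\gamma$ for which it takes time $2^{O(N^\gamma)}$ equals the corresponding infimum for 3-SAT in terms of the number of clauses. This holds whatever that infimum is.

### D. The Size of Exact Relaxations

For a graph $\Gamma$, let $\mathrm{STAB}(\Gamma)$ be the convex hull of the incidence vectors $\chi^J$ of its independent sets $J$. We use the following result.

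*Theorem IV.3 (Göös, Jain and Watson [16]):* There is an infinite family of graphs $\Gamma$ of bounded degree, with $h$ vertices, such that every linear system that projects onto $\mathrm{STAB}(\Gamma)$ has $2^{\Omega(h/\log h)}$ inequalities.

*Proof of Theorem IV.2:* Take such a graph and delete its isolated vertices. This lowers the required number of inequalities by at most $2h$. For each edge $ab$, write the triple $(a,b,z_{ab})$, where $z_{ab}$ is a new variable. The satisfying assignments correspond to the independent sets $J$. Draw the ladder of this formula, so that $N=O(h\log h)$.

Since $z_{ab}=1-a-b$, the value of each ladder edge is an affine function of $\chi^J$. For each vertex $a$, choose a blue edge with value $a$. Let $f_a$ be its terminal, $p_a$ its lower end and $q_a$ its upper end. In a tight solution encoding $J$, the terminal $f_a$ is entered from $q_a$ if $a\in J$, and from $p_a$ otherwise.

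**Step 1: general position.** Below, "tight" refers to the arc sets that are tight in the original drawing. By Lemma IV.3 there is $\epsilon_0>0$ such that every optimal solution is tight whenever the points move by at most $\epsilon_0$.

Move all points except the $f_a$ by at most $\epsilon_1$, where $\epsilon_1$ is much smaller than $\epsilon_0$. Do this generically, so that no three are collinear and the bisectors of the segments $p_aq_a$ are distinct and contain none of them.

Among tight solutions encoding $J$, let $\phi(J)$ be the least total length of the arcs that do not enter any $f_a$. We claim that $\phi$ is affine in $\chi^J$. The arcs that are not inner depend affinely on the edge values. By Lemma IV.4, the least length of the inner arcs of a site is a function of its state. There are at most three states. Three distinct 0/1 vectors are affinely independent, so this function is affine too. Hence
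$$\phi(J)=\kappa_0+\sum_{a\in J}\kappa_a .$$
In the original drawing $\phi$ is constant. So $\kappa_a=\phi(\{a\})-\phi(\emptyset)$ tends to 0 with $\epsilon_1$.

Place the terminals $f_a$ one at a time, each on the curve
$$|f_a-q_a|-|f_a-p_a|=-\kappa_a .$$
For small $\epsilon_1$, an arc of this curve lies within $\epsilon_0/2$ of the original position of $f_a$. Choose a point of that arc which avoids all lines through two points already placed, and the bisectors of $p_bq_b$ for $b\ne a$. This is possible because the curve is a branch of a hyperbola or the bisector of $p_aq_a$, and so meets these lines in finitely many points.

The resulting instance is in general position. For every independent set $J$, the cheapest tight solution encoding $J$ has the same cost
$$L'=\kappa_0+\sum_a|f_a-p_a|.$$
All these solutions are therefore optimal.

**Step 2: projection.** Take a relaxation that is locally exact at this instance. Add the following equations, which do not change its size:

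i. the cost of $\mathbf x$ equals $L'$;

ii. $x_{f_ap_a}+x_{f_aq_a}=1$ for every $a$;

iii. $x_e=0$ for every other edge $e$ at any $f_a$.

Let $Y$ be the projection of this system onto the coordinates $y_a=x_{f_aq_a}$. By Step 1, $Y$ contains every $\chi^J$, so $Y\supseteq\mathrm{STAB}(\Gamma)$.

For the reverse inclusion, let $\eta$ be a sufficiently small real vector indexed by the vertices. Move each $f_a$ slightly, parallel to $p_aq_a$, so that $|f_a-q_a|-|f_a-p_a|$ increases by $\eta_a$. Let $\theta$ be the resulting change in $\sum_a|f_a-p_a|$.

Every $\mathbf x$ in the restricted system now costs $L'+\theta+\eta\cdot y$. Optimal solutions are still tight, so the new optimum is $L'+\theta+\min_J\eta\cdot\chi^J$. Local exactness gives
$$\eta\cdot y\ \ge\ \min_J\ \eta\cdot\chi^J\qquad\text{for all }y\in Y.$$
By scaling, this holds for every $\eta$. Hence $Y=\mathrm{STAB}(\Gamma)$. By Theorem IV.3, the size of the relaxation is $2^{\Omega(h/\log h)}=2^{\Omega(N/\log^2N)}$. ■

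## V. Conclusions

When every vehicle must visit a destination and the number of vehicles is unrestricted, the LP bound of [1] cannot be made exact on planar instances by adding $2^{o(N/\log^2N)}$ inequalities, with any auxiliary variables. Solving such instances is as hard as solving 3-SAT formulas of nearly the same size. Allowing idle vehicles brings both exponents down to $O(\sqrt N\log N)$ for points in general position.

The results concern exact or very accurate solution, and do not exclude approximation within a factor $1+\epsilon$ for fixed $\epsilon$. We do not know whether the logarithmic factors in the lower bounds can be removed.

## VI. Appendix

### A. Proof of Lemma IV.1

Let $Q$ be the least power of two with $Q\ge3m$, and let $W=Q^2$. A *step* adds one level and the edges leading to it. Nodes are sum nodes unless stated otherwise.

**Opening.** For triple $j=0,\dots,m-1$, put a start at position $3j$ on level 0. Make two steps with $\delta=1$.

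i. The first has a blue edge at $3j$ and a red edge from $3j$ to $3j+1$.

ii. The second has blue edges at $3j$ and $3j+1$, and a red edge from $3j+1$ to $3j+2$.

The unit of flow from the start reaches exactly one of the positions $3j,3j+1,3j+2$, and each is possible. These positions stand for the three entries of the triple.

From here each entry continues as a *strand*, with one edge per step. A sum node with one edge below and one above passes the value on unchanged. The next step has only blue edges, which gives property ii.

**Relabelling.** Suppose that the strands $e$ occupy distinct positions $\ell(e)\in[0,Q)$, and are to be moved to distinct positions $\ell'(e)\in[0,Q)$. In one step each strand either takes a red edge and moves by $\delta$, or takes a blue edge and stays. We use four phases:
$$\ell\ \longrightarrow\ Q\ell'+\ell\ \longrightarrow\ Q\ell'\ \longrightarrow\ Q\ell'+\ell'\ \longrightarrow\ \ell'.$$
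Each phase adds or removes one binary digit per step, and so takes $\log_2Q$ steps. In the first and last phases the strands have distinct remainders modulo $Q$. In the other two they have distinct quotients. So they never meet, and they remain in $[0,W)$.

**Comparison.** Given disjoint pairs of strands, relabel so that each pair occupies positions $2i$ and $2i+1$ for some $i$. In a step with $\delta=-1$, the second strand of each pair takes a red edge to $2i$, and all other strands take blue edges. Make the common node an equality node. In the next step, with $\delta=1$, the second strand returns to $2i+1$ by a red edge, and all other strands take blue edges. This forces the two strands to have equal values and preserves those values.

List the occurrences of each variable in any order. One comparison round pairs the first with the second, the third with the fourth, and so on. A second round pairs the second with the third, the fourth with the fifth, and so on. All occurrences of a variable are then equal.

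**Closing.** Relabel the strands back to their original positions. Append the mirror image of the two opening steps, with $\delta=-1$, finishing in an end at each position $3j$. This only requires again that the entries of each triple sum to 1.

There are $O(\log m)$ levels, each with at most $3m$ nodes. Valid flows correspond exactly to satisfying assignments. Each edge carries one entry or the sum of two, which is property i. An equality node has two states satisfying (1). A sum node has at most three edges and at most three such states, which is property iii. ■

### B. The Value of the LP Bound

*Lemma VI.1:* For the drawing of a ladder from Lemma IV.1, $C_{lp}=L$.

*Proof:* Write a feasible $\mathbf x$ as a convex combination of forests with one depot and one terminal in each tree. In each tree, direct the path from the depot to the terminal. Give every other edge weight $1/2$ in each direction.

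Averaging gives arc weights whose outflow minus inflow is $1$ on $S$, $0$ on $V$ and $-1$ on $F$. By the degree constraints, depots then have outflow 1 and no inflow, terminals have inflow 1 and no outflow, and destinations have both equal to 1. Summing (4) with these weights gives $C_{lp}\ge L$.

For the reverse inequality, give each ladder edge the mean value $1/3$ if it carries one entry, and $2/3$ if it carries two. Each node has a distribution on the states satisfying (1) with these means. At nodes of the opening and closing, choose one entry of the triple uniformly. At all other nodes, give the edges the common value 1 with probability $1/3$.

Apply the choices in the proof of Lemma IV.4 separately to each edge and each site, and weight every arc by its probability. Since the means agree, all inflows and outflows are as in the first part. Only arcs allowed by (a)–(d) are used, so the cost is $L$. Let $\mathbf x$ be the corresponding undirected vector.

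We claim that every nonempty $U\subseteq V\cup F$ has inflow at least 1.

i. If $U\subseteq F$, all arcs into its points come from outside $U$.

ii. If $U$ contains a relay, all arcs into that relay come from depots.

iii. Otherwise $U$ contains destinations of some site. In each state the inner arcs of that site are acyclic. So one of these destinations is entered from a depot or from a destination outside $U$. Taking expectations gives inflow at least 1.

Each point of $U$ has total inflow 1. Hence the edges inside $U$ have weight at most $|U|-1$, and those inside $U\cup S$ have weight at most $|U|$. The total weight is $n+k$. So $\mathbf x$ lies in the spanning tree polytope of $G/S$.

The same argument with arcs reversed applies to $G/F$, since the only arc out of a relay goes to a terminal. Thus $\mathbf x$ is feasible and $C_{lp}\le L$. ■
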